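# A TIGHT LOWER BOUND ON THE NUMBER OF GRADIENT ROUNDS FOR REACHING A SMALL KKT RESIDUAL IN $l_{1-2}$ SPARSE LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wei, Yu, and Xu gave an $O(\tau^{-2})$ iteration bound for a block coordinate method for least squares with the regularizer $\lambda(\|x\|_1-\alpha\|x\|)$. We show that no gradient-based method reaches a KKT residual $\tau$ with a better exponent. For $0<\alpha\le1$ and sufficiently small $\tau$, every randomized algorithm that accesses $A$ through products with $A^TA$ needs $\Omega((\alpha\lambda/\tau)^2)$ sequential rounds. This holds with any number $q$ of products per round, in dimension polynomial in $q$ and $\alpha\lambda/\tau$. The hard instances have nearly unit columns, small coherence, and $\|b\|\le32\lambda$, but a large spectral norm. All approximate KKT points of an instance share one support of size three. For fixed $\alpha$, the bound is attained up to a constant factor. In contrast, $O(\lambda/\tau)$ products suffice under the same normalization if $\alpha=0$, or if complementarity is waived for entries smaller than $\tau$, as in the "precise" points of Wang et al.

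**Key words.** sparse optimization, $l_{1-2}$-minimization, block coordinate method, oracle complexity, parallel algorithm

**AMS subject classifications.** 90C26, 90C60, 68Q17

## 1. Introduction.

This paper determines how fast the Karush–Kuhn–Tucker (KKT) residual can be reduced by gradient-based methods in the $l_{1-2}$-minimization problem [7, 21]

$$\min_{x\in\mathbb R^n} f(x):=\frac12\|Ax-b\|^2+\lambda(\|x\|_1-\alpha\|x\|). \tag{1.1}$$

Here $\lambda>0$, $0\le\alpha\le1$, and $\|\cdot\|$ is the Euclidean norm. The case $\alpha=0$ is LASSO. Let

$$g(x)=A^T(Ax-b)-\alpha\lambda\,x/\|x\|,$$

with the last term omitted at $x=0$. The KKT residual is

$$\psi_j(x)=\begin{cases}g_j+\lambda\,\mathrm{sign}(x_j),&x_j\ne0,\\ \max(0,|g_j|-\lambda),&x_j=0.\end{cases} \tag{1.2}$$

We call $x$ a *$\tau$-KKT point* if $\|\psi(x)\|_\infty\le\tau$.

Wang, Wei, Yu, and Xu [19] proposed the PBCDCA algorithm for (1.1). Each iteration selects at most $q$ indices with $|\psi_j|>\tau$ and solves a convex subproblem in those variables. Their first stopping rule is that no such index remains, that is, that $x$ is a $\tau$-KKT point. Their convergence theory uses a weaker notion: $x$ is *$\tau$-precise* if

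$$|g_j+\lambda\,\mathrm{sign}(x_j)|\le\tau\ \text{ when }|x_j|\ge\tau,\qquad |g_j|\le\lambda+\tau\ \text{ when }|x_j|<\tau. \tag{1.3}$$

For unit columns, the starting point $0$, and fixed block size and proximal parameter, the iteration bound of [19, Theorem 3.1] is $O(\|b\|^2/\tau^2)$. We ask whether larger blocks, acceleration, randomization, or a different method can lower this exponent.

Lower bounds with the exponent 2 are known for broader problem classes. Carmon, Duchi, Hinder, and Sidford [3] proved one for general smooth functions. Hamaguchi, Marumo, and Takeda [10] recently proved one for deterministic methods applied to a quadratic function on a polytope, which is the closest result to ours that we know. Both concern a Euclidean residual and a bounded initial gap. In $l_1$ geometry, matrix-vector lower bounds with the exponent $2/3$, up to logarithms, are known for matrix games [12, 20]. Parallel lower bounds for convex problems appear in [6, 15]. In addition, global $l_{1-2}$-minimization is NP-hard [16], and computing exact KKT points of quadratic programs is CLS-complete [8, 9].

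These results do not settle the question for (1.1). The unknown part of $f$ is a convex quadratic, and all negative curvature comes from the known term $-\alpha\lambda\|x\|$. Moreover, the usual chain construction [3] activates about $\tau^{-2}$ variables of size about $\tau$, so its endpoint has $l_1$ norm about $\tau^{-1}$. For bounded $b$ and fixed $\lambda$, the regularizer excludes such points. A hard instance must therefore switch off almost every variable that it switches on, without creating an approximate KKT point along the way.

We use the following model. A *$q$-parallel algorithm* is given $n,\alpha,\lambda,\tau,A^Tb$, and $\|b\|$. In each *round* it chooses at most $q$ arbitrary vectors $v$ and receives the exact products $A^TAv$. Equivalently, it evaluates the least squares loss and its gradient at $q$ points. Randomization and all other computations are free. An iteration of PBCDCA started at $0$ costs one round, because the selected columns of $A^TA$ determine both the subproblem and the next gradient.

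Our results concern matrices with bounded column norms and $\|b\|=O(\lambda)$.

- For $\alpha>0$ and small $\tau$, finding a $\tau$-KKT point takes $\Omega((\alpha\lambda/\tau)^2)$ rounds, in dimension polynomial in $q$ and $\alpha\lambda/\tau$ (Theorem 4.4). This holds even when all $\tau$-KKT points have the same support of size three. A method using one product per round needs $O((\lambda/\tau)^2)$ rounds. Thus, for fixed $\alpha$, parallel products improve the dimension-free worst case by at most a constant factor.
- For $\alpha=0$, $O(\lambda/\tau)$ products suffice. The exponent 2 is therefore caused by the concave term.
- For the weaker criterion (1.3), $O(\lambda/\tau)$ columns of $A^TA$ suffice for every $\alpha\in[0,1]$. This order is optimal among methods whose output is supported on the requested columns. In particular, the first result cannot be extended to (1.3).

The bound in [19] involves only the norms of small submatrices of $A^TA$, and our instances likewise have no bound on $\|A\|$ independent of $n$. Our constants are not optimized and are far from practical values.

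Section 2 constructs a quadratic program with a long path of bounded $l_1$ norm, and section 3 embeds it in (1.1). Section 4 hides the path from randomized algorithms and proves the lower bound. Section 5 contains the upper bounds.

## 2. A quadratic program with a long path of bounded mass.

The idea is to pass a mass of order 1 through $K$ stations. Each transfer lowers the objective by an amount of order $1/K$. This pays for a link of $K$ small variables, which vanish once the mass has moved on.

Fix integers $K\ge10$ and $N\ge2$, and set

$$T=K^2,\qquad \kappa=10^{-2},\qquad s=10^{-7}/K,\qquad \varepsilon=10^{-4}s,\qquad \bar\varepsilon=100s.$$

The vector $z$ consists of a scalar $u$ and $T$ groups of variables. There are $K$ *heavy* groups. Between the heavy groups $i$ and $i+1$ lies *link* $i$, which consists of the *light* groups $(i,1),\dots,(i,K)$. This orders the $T$ groups along a path. The first heavy group has one variable, and every other group has $N$.

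One variable in each group is *marked*. The marked indices, in path order, are $J_1,\dots,J_T$. We write $m_i$ and $m_{ik}$ for the sums of the variables in the heavy and light groups, and $y_i$ and $y_{ik}$ for their marked variables. We also use the constants $m_0=2\kappa$ and $m_{K+1}=0$.

Define the coefficients

$$a_i=1+\frac{\kappa i}{K},\qquad w_1=3,\quad w_i=2-\frac iK\ \ (i\ge2),\qquad \sigma_1=\sigma_K=\sqrt s,\quad\sigma_k=s\ \ (1<k<K).$$

Then $\|\sigma\|^2\le3s$ and $\|\sigma\|_1\le10^{-3}$. Define also

$$M=\sum_{i=1}^Km_i,\qquad \rho=\kappa+\frac35\sum_{i=1}^Ka_im_i,\qquad \nu=\sum_{i=1}^Kw_im_i+u-1,$$

$$\gamma_i=m_i+m_{i+1}\quad(1\le i\le K-2),\qquad \gamma_{K-1}=m_{K-1}+u-m_K.$$

The objective, considered on $z\ge0$, is

$$\phi(z)=\frac12\sum_{i=0}^K(m_{i+1}-m_i)^2+\frac56\rho^2+\frac12\nu^2+\frac12\sum_{i=1}^{K-1}\sum_{k=1}^K(m_{ik}-\sigma_k\gamma_i+\varepsilon)^2-\frac12z^TEz, \tag{2.1}$$

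where the symmetric matrix $E$ is given by

$$\frac12z^TEz=\frac32\sum_{i=1}^Ky_i^2+\sum_{i=1}^{K-1}\Big[\sqrt s\,(y_iy_{i1}+y_{iK}y_{i+1})+\frac14\sum_{k=1}^{K-1}y_{ik}y_{i,k+1}\Big].$$

On the marked heavy variables, $\phi$ is a tilted variant of the Motzkin–Straus form [14] of a path.

The matrix $E$ is nonnegative, supported on the marked indices, and tridiagonal in path order. Its row sums are at most 4, so $\|E\|\le4$. We can write

$$\phi(z)=\tfrac12\|Dz-d\|^2-\tfrac12z^TEz,$$

where $D$ and $d$ do not depend on the marks, the columns of $D$ have squared norm at most 12, and $\|d\|^2\le2$. With $p(z)=-\nabla\phi(z)$, it follows that

$$\|p(z)\|_\infty\le15\|z\|_1+5\qquad\text{for every real vector } z. \tag{2.2}$$

### 2.1. Analysis of the approximate KKT points.

For $z\ge0$, we consider the two conditions

$$p_j\ge-\varepsilon\quad\text{whenever }z_j>0, \tag{2.3}$$

$$p_j\le\varepsilon\quad\text{for all }j. \tag{2.4}$$

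For $j$ in the light group $(i,k)$, differentiation gives

$$p_j=\sigma_k\gamma_i-m_{ik}-\varepsilon+(Ez)_j. \tag{2.5}$$

Put $P_i=m_{i-1}+m_i+m_{i+1}-a_i\rho-w_i\nu$. For the other variables,

$$p_j=\xi_j+\begin{cases}P_i-3m_i,&j\text{ unmarked in heavy group }i,\\ P_i-3(m_i-y_i),&j\text{ marked in heavy group }i,\\ -\nu,&j\text{ the index of }u.\end{cases} \tag{2.6}$$

Here $\xi_j$ collects the contributions of the links. It consists of at most two terms of the form $\pm\sum_k\sigma_k(m_{lk}-\sigma_k\gamma_l+\varepsilon)$ and at most two terms of the form $\sqrt s\,y_{lk}$.

Let $\bar\gamma_i=\gamma_i+m_i+m_{i+1}$. Thus $\bar\gamma_i=2(m_i+m_{i+1})$ for $i\le K-2$, and $\bar\gamma_{K-1}=2m_{K-1}+u$.

**LEMMA 2.1.** *Suppose that $z\ge0$ satisfies (2.3). Then $\|z\|_1\le3$, every $\xi_j$ satisfies $|\xi_j|+\varepsilon\le\bar\varepsilon$, and link $i$ vanishes whenever $\bar\gamma_i=0$.*

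*Proof.* Put $Z=M+u$. Then $|\gamma_i|\le Z$, $0\le\bar\gamma_i\le2Z$, and $\sum_i\bar\gamma_i\le4Z$. If $m_{ik}>0$, then (2.3) and (2.5) give

$$m_{ik}\le\sigma_k\bar\gamma_i+\tfrac14(m_{i,k-1}+m_{i,k+1}),$$

where $m_{i0}=m_{i,K+1}=0$. The inequality is trivial if $m_{ik}=0$. Taking norms over $k$, we get

$$\|(m_{ik})_k\|_1\le2\bar\gamma_i\|\sigma\|_1,\qquad \|(m_{ik})_k\|\le2\bar\gamma_i\|\sigma\|\le4Z\sqrt{3s}.$$

This proves the last assertion and bounds the total light mass by $Z/100$. It also bounds the two kinds of terms in $\xi_j$ by $15sZ+\varepsilon$ and $7sZ$, respectively. Hence

$$|\xi_j|+\varepsilon\le44sZ+3\varepsilon.$$

It remains to show that $Z\le2$. Suppose that $Z>2$. Then $\nu\ge Z-1>44sZ+3\varepsilon$, so (2.3) forces $u=0$. Therefore $M=Z$, and for every $i$,

$$P_i\le(Z+2\kappa)-(\kappa+0.6Z)-(Z-1)\le-0.09Z.$$

By (2.6), every positive heavy variable violates (2.3). This is a contradiction, because $M>0$. ∎

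For the rest of this section, $z\ge0$ satisfies (2.3) and (2.4). A group is *clean* if its unmarked variables vanish. In particular, the first heavy group and all empty groups are clean. Lemma 2.1 and (2.6) give

$$P_i\ge-\bar\varepsilon\ \text{ if }m_i>0,\qquad P_i\le\bar\varepsilon\ \text{ if heavy group $i$ is clean}, \tag{2.7}$$

$$\nu\ge-\bar\varepsilon,\qquad \nu\le\bar\varepsilon\ \text{ if }u>0. \tag{2.8}$$

Let $S_i$ be the sum of the $m_l$ with $1\le l\le K$ and $|l-i|\le1$. Since $a_i\rho+w_i\nu\ge0.6M+\kappa-3\bar\varepsilon$, we obtain

$$m_i>0\quad\Longrightarrow\quad S_i\ge\begin{cases}0.6M+0.9\kappa,&i\ge2,\\0.6M-1.1\kappa,&i=1.\end{cases} \tag{2.9}$$

If heavy group $i$ is not clean, then $i\ge2$, and the first line of (2.6) gives $3m_i\le P_i+\bar\varepsilon<0.4M$. Thus

$$\text{heavy group $i$ is not clean}\quad\Longrightarrow\quad m_i<M/7. \tag{2.10}$$

**LEMMA 2.2.** *If $\gamma_i\ge\kappa/2$ and $\max(y_i,y_{i+1})\ge\kappa/2$, then the heavy groups $i$ and $i+1$ are clean.*

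*Proof.* If $J$ is marked and $j$ is unmarked in the same group, then $p_j=p_J-(Ez)_J$. By (2.3) and (2.4), the group is therefore clean whenever $(Ez)_J>2\varepsilon$. Moreover, (2.4) and (2.5) give

$$m_{ik}\ge\sigma_k\gamma_i-2\varepsilon\ge\sigma_k\kappa/4\qquad(1\le k\le K).$$

Suppose that $y_i\ge\kappa/2$. Both $3y_i$ and $\sqrt s\,y_i$ exceed $2\varepsilon$, so heavy group $i$ and light group $(i,1)$ are clean. If $(i,k)$ is clean and $k<K$, then $y_{ik}/4=m_{ik}/4\ge s\kappa/16>2\varepsilon$, so $(i,k+1)$ is clean. Finally, $\sqrt s\,y_{iK}\ge s\kappa/4>2\varepsilon$, so heavy group $i+1$ is clean. If $y_{i+1}\ge\kappa/2$, the same argument runs in the opposite direction. ∎

**THEOREM 2.3.** *If $z\ge0$ satisfies (2.3) and (2.4), then its support is $\{J_T\}$.*

*Proof.* We use the identity

$$P_{i+1}-P_i=m_{i+2}-m_{i-1}-\kappa\rho/K+(w_i-w_{i+1})\nu,\qquad1\le i<K. \tag{2.11}$$

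Call an index $i\in\{1,\dots,K\}$ *occupied* if $m_i>0$.

*Step 1: $M\ge1/5$.* Suppose that $M<1/5$. By (2.8), $u\ge1-3M-\bar\varepsilon>0.39$. Hence $|\nu|\le\bar\varepsilon$ and $\gamma_{K-1}>0.19$.

If no index $i\ge2$ is occupied, then

$$P_1=2\kappa+m_1-a_1(\kappa+0.6a_1m_1)-3\nu\ge0.99\kappa-3\bar\varepsilon>\bar\varepsilon,$$

contrary to (2.7). So the largest occupied index $i$ is at least 2.

We claim that group $i-1$ is clean. Otherwise (2.9) and (2.10) give $m_i\ge0.45M+0.9\kappa$. Then group $i$ is clean by (2.10), so $y_i\ge\kappa/2$, and also $\gamma_{i-1}\ge\kappa/2$. Lemma 2.2 now yields a contradiction.

Consequently $P_{i-1}-P_i\le2\bar\varepsilon$ by (2.7). On the other hand, $m_{i+1}=0$ and $\rho\ge\kappa$, so (2.11) gives

$$P_{i-1}-P_i\ge\kappa^2/K-2\bar\varepsilon=8\bar\varepsilon.$$

This contradiction proves that $M\ge1/5$.

*Step 2: $\nu\ge0.11M$ and $u=0$.* Now $\kappa\le M/20$, so (2.9) gives $S_i>M/2$ for every occupied $i$. Hence any two occupied indices differ by at most 2.

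If some $i$ and $i+2$ are both occupied, then

$$M+m_{i+1}=S_i+S_{i+2}\ge1.2M-0.2\kappa,$$

so $m_{i+1}\ge0.19M$. In this case let $l=i+1$. Otherwise all the heavy mass lies in two consecutive groups, and we let $l$ be the one with the larger mass. In both cases $S_l=M$, and group $l$ is clean by (2.10).

Since $\rho\le\kappa+0.606M\le0.656M$, (2.7) gives

$$w_l\nu\ge M-1.01\rho-\bar\varepsilon\ge0.33M.$$

Thus $\nu\ge0.11M\ge0.022$ and $\kappa\rho\le\nu/10$. By (2.8), $u=0$.

*Step 3: only $K$ is occupied.* Let $i$ be the smallest occupied index, and suppose that $i<K$. Then $m_i+m_{i+1}>M/2$.

We claim that group $i+1$ is clean. Otherwise (2.10) gives $m_i>5M/14$, so group $i$ is clean and $y_i\ge\kappa/2$. Also $\gamma_i\ge m_i-m_{i+1}>3M/14>\kappa/2$. This contradicts Lemma 2.2.

Consequently $P_{i+1}-P_i\le2\bar\varepsilon$. If $i\ge2$, then $m_{i-1}=0$, and (2.11) gives

$$P_{i+1}-P_i\ge0.9\nu/K>2\bar\varepsilon.$$

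The same estimate holds for $i=1$, because $w_1-w_2\ge1+1/K$ and $\nu>m_0$. This is a contradiction.

Hence $m_K=M>0$, and group $K$ is clean by (2.10). Every $\bar\gamma_i$ is zero, so all links vanish by Lemma 2.1. ∎

## 3. Embedding in $l_{1-2}$-minimization.

Let $0<\alpha\le1$ and $0<\tau\le10^{-17}\alpha\lambda$. Multiplying $x,b,\lambda,\tau$ by one positive factor preserves the $\tau$-KKT property. We may therefore assume that $\alpha\lambda=10$, and hence $\lambda\ge10$. Set

$$K=\lfloor10^{-16}\alpha\lambda/\tau\rfloor\ge10,\qquad\theta=10^{-3},\qquad\eta=\varepsilon/400. \tag{3.1}$$

Then $\tau/\theta\le\varepsilon/10$.

Call a symmetric matrix $W$ *admissible* if $W\succeq-I$ and all its entries are at most $\eta$ in absolute value. It will serve to mask $E$ in section 4. For admissible $W$, let $X=W-E\succeq-5I$. In the variables $x=(x_1,x_2,z)$, define

$$A=\begin{pmatrix}1&0&0\\0&1&0\\0&0&(I+\theta X)^{1/2}\\0&0&\sqrt\theta\,D\\0&\sqrt\theta&\sqrt\theta\,\mathbf 1^T\end{pmatrix},\qquad b=\begin{pmatrix}\lambda+2\tau\\0\\0\\\sqrt\theta\,d\\(\lambda+4\theta)/\sqrt\theta\end{pmatrix}. \tag{3.2}$$

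The variable $x_1$ holds the curvature $\alpha\lambda/\|x\|$ near 1, much as in the hard case of the trust region subproblem [13]. The last row cancels the $l_1$ term. Its residual is controlled by the slack variable $x_2$, a device also used in [9].

The bounds on $D$, $d$, $E$, and $W$ give

$$\max_{j,k}|(A^TA-I)_{jk}|\le\frac1{50},\qquad A^TA\succeq0.99I,\qquad\|b\|\le32\lambda. \tag{3.3}$$

Neither $A^Tb$ nor $\|b\|$ depends on $X$, and a product with $A^TA$ can be computed from one product with $X$.

**THEOREM 3.1.** *If $x=(x_1,x_2,z)$ is a $\tau$-KKT point of the instance (3.2), then $x_1>0$, $x_2>0$, and the support of $z$ is $\{J_T\}$.*

*Proof.* Since $\psi_1(0)=2\tau$, we have $x\ne0$. Put

$$\mu=10/\|x\|,\qquad S=x_2+\mathbf 1^Tz,\qquad r=S-4,\qquad h=g(x)+\lambda\mathbf 1.$$

Then

$$h_1=(1-\mu)x_1-2\tau,\qquad h_2=(1-\mu)x_2+\theta r,\qquad h_z=(1-\mu)z+\theta\big(r\mathbf 1+Wz-p(z)\big). \tag{3.4}$$

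The residual bound implies

$$|h_j|\le\tau\ \text{ if }x_j>0,\qquad h_j\ge-\tau\ \text{ if }x_j=0,\qquad h_j\ge2\lambda-\tau\ \text{ if }x_j<0. \tag{3.5}$$

We first bound $z$. Let $x_-$ be the negative part of $x$. By (3.5),

$$x^Th\le\tau(x_1+S)-(2\lambda-2\tau)\|x_-\|_1.$$

By (3.4), $X\succeq-5I$, and $\|Dz\|^2-d^TDz\ge-1/2$,

$$x^Th\ge0.995\|x\|^2-10\|x\|-2\tau x_1+\theta(S^2-4S-\tfrac12).$$

Combining these inequalities, using $x_1\le\|x\|$, and minimizing over $\|x\|$, we obtain

$$\theta(S^2-5|S|)+19\|x_-\|_1\le26.$$

Hence $|S|\le170$ and $\|x_-\|_1\le2$. It follows that $|r|\le200$, $\|z\|_1\le200$, and $\|Wz\|_\infty\le\varepsilon/2$.

Next suppose that $x_j<0$. Then $(1-\mu)x_j\le\mu|x_j|\le10\le\lambda$. By (2.2), the other terms of $h_j$ sum to at most $\theta(200+1+3005)<4$. Thus $h_j<\lambda+4<2\lambda-\tau$, contrary to (3.5). Therefore $x\ge0$.

The inequality $h_1\ge-\tau$ now gives $x_1>0$ and $\mu<1$. Then $h_1\le\tau$ gives $(1-\mu)x_1\le3\tau$. By (3.4) and (3.5), we also have

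$$p_j\ge r-0.6\varepsilon\qquad\text{whenever }z_j>0. \tag{3.6}$$

If $r>\varepsilon/10$, then (2.3) holds, so $\|z\|_1\le3$ by Lemma 2.1. This gives $x_2>1$ and $h_2\ge\theta r>\tau$, a contradiction. Hence $r\le\varepsilon/10$ and $S\le5$.

Since $\|x\|>10$, it follows that $x_1>5$ is the largest entry of $x$. Thus $0\le(1-\mu)x_j\le3\tau$ for all $j$. From $h_2\ge-\tau$ we get $r\ge-0.4\varepsilon$, so (3.6) implies (2.3). From $h_z\ge-\tau\mathbf 1$ we get

$$p_j\le r+\varepsilon/2+4\tau/\theta\le\varepsilon,$$

which is (2.4). Theorem 2.3 gives the support of $z$, and Lemma 2.1 gives $x_2=4+r-\|z\|_1>0$. ∎

## 4. The lower bound.

Choose the marks independently and uniformly in their groups. We construct $W$ so that an algorithm learns essentially one mark per round.

Planting a structure under Gaussian noise is a known technique [17]. The difficulty here is admissibility. Symmetric Gaussian noise strong enough to mask $E$ has large negative eigenvalues, while positive semidefinite noise of low rank can be filtered out by adaptive queries. We combine a weak term of the first kind with a term of the second kind whose spectrum is too spread out to be filtered.

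### 4.1. The masking matrix.

Let

$$Q=q(T-1),\qquad R=\lceil16Q/\eta\rceil,\qquad N=R^{24},\qquad \bar m=4Q^2R.$$

Then $R\ge\max(10^{15},16Q,T,1/\eta)$. The dimension $\bar n$ of $z$ satisfies $n=\bar n+2\le TN\le R^{25}$.

Let $\Lambda$ be the $\bar m\times\bar m$ diagonal matrix with entries $l/(4Q^2)$, $l=1,\dots,4Q^2$, each repeated $R$ times. Let $G\in\mathbb R^{\bar m\times\bar n}$ and $\Gamma\in\mathbb R^{\bar n\times\bar n}$ have independent standard Gaussian entries, independent of the marks. Define

$$W=\beta_1G^T\Lambda G+\beta_2\frac{\Gamma+\Gamma^T}{2},\qquad\beta_1=\frac{\eta}{8\bar m},\quad\beta_2=\frac{\eta}{6\sqrt{\bar n}}. \tag{4.1}$$

We use two classical facts.

- For $k\ge l$ and $t\ge0$, the singular values of a standard Gaussian $k\times l$ matrix all lie in $[\sqrt k-\sqrt l-t,\sqrt k+\sqrt l+t]$ with probability at least $1-2e^{-t^2/2}$ [18, Corollary 5.35].
- A real polynomial $\pi$ of degree at most $Q$ satisfies the Markov brothers' inequality $\max_{[0,1]}|\pi'|\le2Q^2\max_{[0,1]}|\pi|$ [1].

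By the first fact, all columns of $G$ have norm at most $2\sqrt{\bar m}$ and $\|\Gamma\|\le3\sqrt{\bar n}$, except with probability at most $2\bar ne^{-\bar m/8}+2e^{-\bar n/2}<0.01$. Hence $W$ is admissible with probability at least $0.99$.

The first lemma is standard. See [2] for a similar use of Gaussian conditioning.

**LEMMA 4.1.** *Suppose that a deterministic procedure observes a Gaussian vector with identity covariance through adaptively chosen linear functionals.*

(i) *Given the observations, the component of the centered vector orthogonal to the chosen functionals is standard Gaussian on that orthogonal complement.*

(ii) *Consider two means that differ by $h$. Suppose that for every run there is a vector $\hat h$ with $\|\hat h\|\le\Delta$ on which each chosen functional takes the same value as on $h$. Then the two laws of the observations have total variation distance at most $\Delta/2$.*

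*Proof.* Orthonormalize the functionals as they are chosen, discard redundant ones, and call the result $\ell_1,\ell_2,\dots$. Given the past, $\ell_i$ is a fixed unit vector in the unexplored subspace. By induction, its centered value is standard Gaussian and independent of the remaining component. This proves (i).

In (ii), the two conditional laws of the $i$th observation are Gaussian with variance 1, and their means differ by $\langle \ell_i,h\rangle=\langle\ell_i,\hat h\rangle$. The chain rule and Bessel's inequality bound the Kullback–Leibler divergence by $\Delta^2/2$. Pinsker's inequality completes the proof. ∎

The next lemma shows that the noise cannot be filtered out. Its proof uses the idea, found in Chewi et al. [4], of confining adaptive queries to a block Krylov space.

**LEMMA 4.2.** *Suppose that a deterministic algorithm makes adaptive orthonormal queries $v_1,\dots,v_Q$ to $X=W-E$. With probability at least $1-8Q^2e^{-R/32}$,*

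$$\|\Lambda Gv\|\ge Q^{-2}\|v\|\qquad\text{for all }v\in\operatorname{span}(v_1,\dots,v_Q). \tag{4.2}$$

*Proof.* Condition on the marks and on $\Gamma$. For each query, reveal $Gv_i$ and then $G^T(\Lambda Gv_i)$. These are adaptive linear observations of $G$, and they determine the next query.

Let $\mathcal A_i=\operatorname{span}(\Lambda Gv_1,\dots,\Lambda Gv_i)$, with $\mathcal A_0=\{0\}$, and let $\Pi_i$ be the orthogonal projection onto $\mathcal A_i$. For $a\perp\mathcal A_i$, the functional $G\mapsto a^TGv_{i+1}$ is orthogonal to all functionals observed in the first $i$ queries. Take independent standard Gaussian vectors $\zeta'_1,\dots,\zeta'_Q$, and set

$$\zeta_{i+1}=(I-\Pi_i)Gv_{i+1}+\Pi_i\zeta'_{i+1}.$$

By Lemma 4.1(i), $\zeta_1,\dots,\zeta_Q$ are independent standard Gaussian vectors.

We have $Gv_{i+1}-\zeta_{i+1}\in\mathcal A_i$. By induction, $\mathcal A_i\subset\operatorname{span}\{\Lambda^k\zeta_j:1\le j,k\le i\}$. Hence, for $v=\sum_ic_iv_i$,

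$$\Lambda Gv=\sum_{i=1}^Q\pi_i(\Lambda)\zeta_i,$$

where each $\pi_i$ is a polynomial of degree at most $Q$ with $\pi_i'(0)=c_i$.

Restrict the matrix $[\zeta_1,\dots,\zeta_Q]$ to the $R$ rows of each eigenspace of $\Lambda$. With the stated probability, all $4Q^2$ restrictions have smallest singular value at least $\sqrt R/2$. On this event,

$$\|\Lambda Gv\|^2\ge\frac R4\sum_{i=1}^Q\sum_{l=1}^{4Q^2}\pi_i\Big(\frac l{4Q^2}\Big)^2.$$

Every point of $[0,1]$ is within $1/(4Q^2)$ of a grid point. Applying the Markov brothers' inequality twice gives

$$\max_l\Big|\pi_i\Big(\frac l{4Q^2}\Big)\Big|\ge\frac12\max_{[0,1]}|\pi_i|\ge\frac{|c_i|}{4Q^2}.$$

Since $R\ge64$, (4.2) follows. ∎

**LEMMA 4.3.** *A randomized algorithm that makes at most $T-2$ rounds of $q$ products with $X=W-E$ outputs $J_T$ with probability at most $10^{-3}$.*

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Pad it to $T-2$ rounds, and append a round that queries the coordinate vector of its guess. By orthonormalizing and adding queries, we may assume that every round has exactly $q$ queries and that all $Q$ queries are orthonormal.

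Let $V_t$ be the matrix of the queries of rounds $1,\dots,t$. Put

$$\Omega_t(V)=\sum_{i=t}^T\|V^Te_{J_i}\|^2,\qquad\delta=N^{-2/3}.$$

For $1\le t\le T-1$, let $F_t$ be the event $\Omega_{t+1}(V_t)>\delta$, and let $F_0=\emptyset$. Let $\mathcal G$ be the event (4.2). A correct guess implies $F_{T-1}$, so its probability is at most

$$\Pr(\mathcal G^c)+\sum_{t=1}^{T-1}\Pr(F_t\cap F_{t-1}^c\cap\mathcal G). \tag{4.3}$$

Fix $t$. Let $E_t$ keep only the entries of $E$ whose row and column both lie in $\{J_1,\dots,J_t\}$, and let $Y=E-E_t$. Since $E$ is tridiagonal in path order, $Y$ is supported on the rows and columns $J_t,\dots,J_T$. Also $\|Y\|\le4$.

Consider the following experiment on a pair $(G,\Gamma')$, with the marks known to the experimenter. It processes the queries of rounds $1,\dots,t-1$ one at a time.

1. Abort if $\Omega_t([v_1,\dots,v_i])>\delta$.
2. Observe $Gv_i$.
3. Abort if the smallest singular value of $\Lambda G[v_1,\dots,v_i]$ is less than $Q^{-2}$.
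4. Observe $\beta_1G^T(\Lambda Gv_i)+\beta_2(\Gamma'+\Gamma'^T)v_i/2$, and return it to the algorithm.

If it has not aborted, the experiment computes the queries of round $t$ and accepts when $\Omega_{t+1}(V_t)>\delta$. Since $Gv_i$ is known before step 4, all observations are adaptive linear functionals of $(G,\Gamma')$.

For $\Gamma'=\Gamma-E/\beta_2$, the algorithm receives products with $X$. The acceptance probability is then at least the $t$th term of the sum in (4.3).

For $\Gamma'=\Gamma-E_t/\beta_2$, the algorithm receives products with $W-E_t$. If it is run on this matrix without aborting, its queries are independent of $J_{t+1},\dots,J_T$. Hence the mean of $\Omega_{t+1}(V_t)$ is at most $Q/N$, and the acceptance probability is at most $Q/(N\delta)\le R^{-7}$.

To compare the two cases, fix the marks. The means of $(G,\Gamma')$ differ by $(0,Y/\beta_2)$. For a given run, let $V'$ contain the queries that reached step 2, and let $V$ contain those that reached step 4. Put $\Pi=V'V'^T$ and

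$$\hat\Gamma=\beta_2^{-1}\Pi Y\Pi,\qquad \hat G^T=\beta_1^{-1}(I-\Pi)YV(\Lambda GV)^+,$$

where $^+$ denotes the pseudoinverse and $\hat G=0$ if $V$ is empty. By step 3, $\Lambda GV$ has full column rank. Since $\Pi V=V$, we have

$$\hat GV'=0,\qquad \beta_1\hat G^T(\Lambda GV)+\beta_2\hat\Gamma V=YV.$$

Thus every observed functional takes the same value on $(\hat G,\hat\Gamma)$ as on $(0,Y/\beta_2)$.

Step 1 gives $\|YV\|_F\le4\sqrt\delta$ and $\|\Pi Y\Pi\|_F\le4\delta$. Step 3 gives $\|(\Lambda GV)^+\|\le Q^2$. Therefore

$$\|(\hat G,\hat\Gamma)\|_F\le\frac{4Q^2\sqrt\delta}{\beta_1}+\frac{4\delta}{\beta_2}\le128R^6N^{-1/3}+24R^{3/2}N^{-1/6}\le152R^{-2}.$$

By Lemma 4.1(ii), the two acceptance probabilities differ by at most $76R^{-2}$. This remains true after averaging over the marks. Hence (4.3) is at most $8R^2e^{-R/32}+77/R<10^{-3}$. ∎

### 4.2. The main theorem.

**THEOREM 4.4.** *Let $0<\alpha\le1$, $\lambda>0$, $0<\tau\le10^{-17}\alpha\lambda$, and let $q\ge1$ be an integer. There is a family of instances of (1.1), all of one dimension $n\le q^{25}(\alpha\lambda/\tau)^{75}$, with the following properties.*

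(i) *Every instance satisfies (3.3).*

(ii) *In each instance, all $\tau$-KKT points, including all global minimizers, have the same support of size three.*

(iii) *For every randomized $q$-parallel algorithm with at most $10^{-33}(\alpha\lambda/\tau)^2$ rounds, there is an instance on which it returns a $\tau$-KKT point with probability at most $1/100$.*

*Proof.* Take the instances (3.2) for all marks and all admissible $W$, and undo the scaling of section 3. The dimension bound follows from $n\le R^{25}$ and $R\le10^{15}qK^3\le q(\alpha\lambda/\tau)^3$. Item (i) was verified in section 3. Since $f$ is coercive, global minimizers exist, and they satisfy $\psi=0$. Thus (ii) follows from Theorem 3.1.

By (3.1), $T-2\ge10^{-33}(\alpha\lambda/\tau)^2$. An algorithm as in (iii) can therefore be simulated with $T-2$ rounds of products with $X$. We extend it arbitrarily to answers that arise from no instance. By Theorem 3.1, a successful output identifies $J_T$.

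If the algorithm succeeded with probability greater than $1/100$ on every instance, it would identify $J_T$ under the distribution (4.1) with probability at least $0.99/100$. This contradicts Lemma 4.3. ∎

In particular, PBCDCA started at $0$ needs $\Omega((\alpha\lambda/\tau)^2)$ iterations in the worst case before its block becomes empty, whatever the block size and proximal parameter are.

For deterministic algorithms, separate access to $A$ and $A^T$ does not help.

**COROLLARY 4.5.** *Theorem 4.4 also holds, for a suitably enlarged family, for deterministic algorithms that receive $b$ and make at most $q$ products with $A$ or $A^T$ per round.*

*Proof.* We use the standard adaptive rotation argument. Replace each instance by all pairs $(UA,Ub)$, where $U$ is a linear isometry into a space with $Q$ more dimensions. This preserves $A^TA$, $A^Tb$, $\|b\|$, and $\psi$.

A $q$-parallel algorithm can simulate the given algorithm as follows. Let $\mathcal K$ be the span of $b$ and the vectors $Av$ for the right queries $v$ made so far. The simulator knows the inner products of these generators and their images under $A^T$. It defines $U$ on $\mathcal K$ incrementally. Each new unit direction orthogonal to $\mathcal K$ is sent to a unit vector orthogonal to all earlier images and all earlier left queries.

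A right query $v$ is answered by $UAv$. A left query $w$ is answered by $A^TU^{-1}w'$, where $w'$ is the projection of $w$ onto $U\mathcal K$. At the end, $U$ can be completed by the same rule, and all answers are then correct for $(UA,Ub)$. The simulator is deterministic, so it fails on some instance by Theorem 4.4. ∎

## 5. Upper bounds and the role of the stopping criterion.

The algorithms of this section start at $0$ and request one column of $A^TA$ per round. They store the columns and use them to update $g$. The counting argument in (i) follows Karimireddy et al. [11]. Item (iii) is the usual analysis of the fully corrective greedy method (compare [5]), included for contrast.

**THEOREM 5.1.** *Let $0\le\alpha\le1$ and $\tau>0$, and let $L\ge1$ be a known bound on the squared column norms of $A$. There are deterministic algorithms that find*

(i) *a $\tau$-KKT point with at most $2L\|b\|^2/\tau^2$ columns;*

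(ii) *a $\tau$-precise point with at most $1+2L\|b\|^2/(\lambda\tau)$ columns;*

(iii) *a $\tau$-KKT point with at most $1+2L\|b\|^2/(\lambda\tau)$ columns, if $\alpha=0$.*

*Proof.* Let $f_0(x)=\frac12\|Ax-b\|^2-\alpha\lambda\|x\|$. Concavity of the second term gives

$$f_0(x+te_j)\le f_0(x)+tg_j(x)+Lt^2/2. \tag{5.1}$$

For (i), choose any $j$ with $|\psi_j|>\tau$. Move $x_j$ by $\tau/L$ against the sign of $g_j+\lambda\,\mathrm{sign}(x_j)$, but stop at zero if $x_j$ would cross it. By (5.1), a full step lowers $f$ by at least $\tau^2/(2L)$, and a shortened step does not raise it. Since $f\ge0$ and $f(0)=\|b\|^2/2$, there are at most $L\|b\|^2/\tau^2$ full steps. Each shortened step removes a nonzero entry, and only full steps create them. This proves (i).

For (ii), put $t=\tau/(2L)$ and

$$\Phi(x)=f_0(x)+\lambda\sum_j\max(|x_j|-t,0).$$

Choose any $j$ that violates (1.3). Move $x_j$ by $t$, against the sign of $g_j+\lambda\,\mathrm{sign}(x_j)$ if $|x_j|\ge\tau$, and against the sign of $g_j$ otherwise. By (5.1), each step lowers $\Phi$ by at least $3\tau t/4$. The first step in each coordinate incurs no penalty, so it gains a further $\lambda t$.

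If $k$ coordinates have been used, then $\|x\|\le\sum_j\max(|x_j|-t,0)+t\sqrt k$, and hence $\Phi\ge-\lambda t\sqrt k$. After $i$ steps in $k$ coordinates, we therefore have

$$\lambda t(k-\sqrt k)+\tfrac34i\tau t\le\tfrac12\|b\|^2.$$

Thus the algorithm terminates. Since $k-\sqrt k\ge(k-1)/2$ and each coordinate needs one column, (ii) follows.

For (iii), let $x^k$ minimize $f$ over the $k$ coordinates selected so far, and next select a coordinate with the largest residual $r_k=\|\psi(x^k)\|_\infty$. Let $\Delta_k=f(x^k)-\min f$. By (5.1), $\Delta_{k+1}\le\Delta_k-r_k^2/(2L)$.

Every minimizer has $l_1$ norm at most $H=\|b\|^2/(2\lambda)$. Moreover, $f$ has a subgradient at $x^k$ that vanishes on the selected coordinates and has maximum norm $r_k$. Convexity gives $\Delta_k\le Hr_k$, and the recursion then yields $\Delta_k\le2LH^2/k$. After $\lceil2LH/\tau\rceil$ steps, the gap is at most $H\tau$. At most $2LH/\tau$ further steps can have $r_k>\tau$. ∎

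Item (ii) bounds the accesses to $A^TA$, not the number of coordinate updates made with stored columns. Its order is optimal for methods whose output is supported on the requested columns. This follows from a variant of the usual sparsity example for the simplex [5].

**PROPOSITION 5.2.** *Let $0\le\alpha\le1$ and $0<\tau\le\lambda/2$. There is an instance with unit columns and $\|b\|\le7\lambda$ in which every $\tau$-precise point has at least $\lambda/(12\tau)$ nonzero entries.*

*Proof.* Take $n\ge1+\lambda/(12\tau)$ and orthonormal vectors $e_0,\dots,e_n$. Let

$$A_1=e_1,\qquad A_j=(e_0+e_j)/\sqrt2\quad(j\ge2),\qquad b=6\lambda e_1+2\sqrt2\lambda e_0.$$

A $\tau$-precise point satisfies $|g_j|\le\lambda+\tau$ for all $j$. Hence $x_1\ge3\lambda$, and $\mu:=\alpha\lambda/\|x\|\le1/3$. With $S=\sum_{j\ge2}x_j$, we have

$$g_j=(\tfrac12-\mu)x_j+S/2-2\lambda\qquad(j\ge2).$$

If none of these $x_j$ is zero, we are done. Otherwise $S/2\ge\lambda-\tau$, so $S\ge\lambda$. Every $x_j\ge\tau$ with $j\ge2$ satisfies $g_j+\lambda\le\tau$, which gives $x_j\le12\tau$. Thus at least $\lambda/(12\tau)$ entries are positive. ∎

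## 6. Conclusion.

For bounded column norms, $\|b\|\le32\lambda$, and any fixed $\alpha\in(0,1]$, the dimension-free complexity of reaching KKT residual $\tau$ in (1.1) is $\Theta((\lambda/\tau)^2)$ gradient rounds as $\tau/\lambda\to0$. Randomization and parallel queries do not improve this order, even when all approximate KKT points share a support of size three. The exponent in [19] is therefore optimal for the residual test that stops PBCDCA. For the weaker notion of a $\tau$-precise point, the number of columns can be reduced to $O(\lambda/\tau)$, and no further if the output is supported on those columns.

The lower bound does not cover randomized algorithms that apply $A^T$ to arbitrary vectors, such as row sketching methods, or matrices of bounded spectral norm. The exact dependence on $\alpha$ as $\alpha\to0$ is also not determined here.
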